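\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Nys}{\mathcal{N}}

\begin{document}

\title{Dominate and Threshold: An Elementary Proof of the Error Bound for Scalable Graph Laplacian Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Fourier analysis on large graphs relies on approximate eigendecompositions of the Laplacian. The EasyDGL pipeline of Chen et al.\ computes one by column sampling and Gaussian power iteration, and its main theorem bounds the expected spectral error. This paper gives an elementary treatment of that theorem in two parts: i) a deterministic proof of a few lines for the theorem as stated, which covers the actual rank-$r$ output and shows that the error never exceeds twice the largest diagonal entry of the Laplacian; ii) a short self-contained proof, with a smaller constant, for the setting of the original argument, in which the input is any positive semidefinite matrix and the output is not truncated. The first part also shows that the stated bound does not certify accuracy on Laplacians. The second needs no estimate for the spectral norm of a Gaussian matrix or of its pseudoinverse.
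\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\subsection{Background and Challenges}
\IEEEPARstart{G}{raph} Fourier analysis expands a signal in the eigenvectors of an $N\times N$ graph Laplacian $L$. Exact diagonalization is too costly for large $N$. Chen, Geng, Yang, Yang and Yan~\cite{easydgl} therefore build an approximation $\widetilde L$ of rank $r$ from $s$ sampled columns, using $r+p$ Gaussian test vectors and $q$ power iterations. Their Theorem~1 states that
\begin{equation}\label{eq:target}
\E\|L-\widetilde L\|_2\le \zeta^{1/q}\|L-L_r\|_2+\big(1+\zeta^{1/q}\big)\frac{N}{\sqrt s}L^\ast ,
\qquad
\zeta=1+\sqrt{\frac{r}{p-1}}+\frac{e\sqrt{r+p}}{p}\sqrt{s-r},
\end{equation}
where $L^\ast=\max_i L_{ii}$ and $L_r$ is a best rank-$r$ approximation of $L$. Two questions guide our study of this bound.

\smallskip
$\blacksquare$ \textit{Q1: how much analysis does the bound require on a graph Laplacian?}

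The argument in~\cite{easydgl} combines a projection lemma, eigenvalue perturbation, a sampling theorem~\cite{kumar} and the spectral error theorem for randomized range finding~\cite{hmt}. The last of these is itself a substantial result, which rests on estimates for the extreme singular values of Gaussian matrices. We show that all four ingredients can be dropped.

\smallskip
$\blacksquare$ \textit{Q2: is there also a simple proof when the Laplacian structure is absent?}

The appendix of~\cite{easydgl} uses only that $L$ is positive semidefinite (PSD). It also keeps all $r+p$ computed directions, whereas the algorithm returns $r$ of them. It thus addresses a second statement, with a more general input and an untruncated output. To replace that appendix without losing anything, we prove this statement as well.

\subsection{Approach Overview and Contributions}
Both answers start by writing the approximation as $L^{1/2}PL^{1/2}$ with $0\preceq P\preceq I$. Our contributions are the following.

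\textbf{1) Deterministic Proof by Domination (Sec.~\ref{sec:dom}):} the output satisfies $0\preceq\widetilde L\preceq L$, and a Laplacian satisfies $L\preceq 2L^\ast I$. The error is therefore at most $2L^\ast$, which is no larger than the last term of Eq.~\eqref{eq:target}. This proves the theorem for all admissible parameters and for every outcome of the random choices.

\textbf{2) Moment Proof by Thresholding (Sec.~\ref{sec:thr}):} for arbitrary PSD input, we prove Eq.~\eqref{eq:target} for the untruncated output with $\zeta$ lowered to $\sqrt{1+s/(p-1)}$. The idea is to split the spectrum of the sampled block at a level no lower than the sampling error. Its trace then controls both parts of the spectrum, and a second-moment calculation suffices.

\section{Background and Problem Statement}
This section fixes the notation, restates the algorithm and reviews earlier proofs.

\subsection{Preliminaries}
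We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the PSD order. Eigenvalues are listed in decreasing order, so that $\|L-L_r\|_2=\lambda_{r+1}(L)$ for PSD $L$. Negative powers of a singular PSD matrix are taken in the pseudoinverse sense.

\begin{definition}[\textbf{Graph Laplacian}]
Let $K\in\R^{N\times N}$ be a symmetric affinity matrix with nonnegative entries, self-loops allowed, and let $D$ be the diagonal matrix of its row sums. A \emph{graph Laplacian} is a matrix $L=T(D-K)T$ with $T=\operatorname{diag}(t_1,\dots,t_N)$.
\end{definition}

The choice $T=D^{-1/2}$ gives $I-D^{-1/2}KD^{-1/2}$, the Laplacian of~\cite{easydgl}. The choice $T=I$ gives the combinatorial Laplacian.

\subsection{Problem Formulation and Notations}
Throughout, $r,q\ge1$ and $p\ge2$ are integers with $r+p\le s\le N$, as the definitions of $\zeta$ and of Algorithm~\ref{alg} require.

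\begin{algorithm}[h]
\caption{The decomposition of Chen et al.~\cite{easydgl}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $C=LS$, $A=S^\top LS$ and $W=A^{-1/2}C^\top CA^{-1/2}$, where $S$ consists of $s$ columns of $I_N$ drawn uniformly without replacement.
\STATE Draw a standard Gaussian $\Omega\in\R^{s\times(r+p)}$, independent of $S$.
\STATE Find $Q\in\R^{s\times(r+p)}$ with $Q^\top Q=I$ and $\ran(A^q\Omega)\subseteq\ran(Q)$. Obtain $Z$ from $ZQ^\top\Omega=Q^\top W\Omega$.
\STATE Diagonalize $Z=U_Z\Sigma_ZU_Z^\top$. Let $U_W$ be the first $r$ columns of $QU_Z$ and $\Sigma_W$ the matching block of $\Sigma_Z$.
\STATE Output $\widetilde U=CA^{-1/2}U_W\Sigma_W^{-1/2}$ and $\widetilde\Sigma=\Sigma_W$, which define $\widetilde L=\widetilde U\widetilde\Sigma\widetilde U^\top$.
\end{algorithmic}
\end{algorithm}

Steps 3 and 4 treat $Z$ as symmetric PSD, which the equation in Step 2 does not guarantee. Our proofs allow any remedy, such as symmetrizing $Z$ and setting its negative eigenvalues to zero, since they use only the orthogonality of $U_Z$.

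\begin{definition}[\textbf{Truncated and Untruncated Outputs}]
For a matrix $Y$ with $s$ rows and orthonormal columns, let
\[
\Nys(Y)=CA^{-1/2}YY^\top A^{-1/2}C^\top .
\]
The factors $\Sigma_W$ cancel in Step 4, so the \emph{truncated output} is $\widetilde L=\Nys(U_W)$, where any column of $U_W$ with eigenvalue zero is deleted. The \emph{untruncated output} is $\widehat L=\Nys(Q)$.
\end{definition}

For PSD $L$, put $X=L^{1/2}$ and $V=XSA^{-1/2}$. Since $A=(XS)^\top(XS)$, the matrix $V^\top V$ is the orthogonal projector onto $\ran(A)$. Also $XV=CA^{-1/2}$. Hence
\begin{equation}\label{eq:factor}
\|V\|_2\le1,\qquad \Nys(Y)=X(VY)(VY)^\top X .
\end{equation}

\subsection{Related Works}
We group earlier analyses by the source of randomness that they treat.

\subsubsection{Column Sampling Methods}
Additive error bounds for the Nystr\"om method go back to Drineas and Mahoney~\cite{dm}, and uniform sampling without replacement is treated by Kumar, Mohri and Talwalkar~\cite{kumar}. The closest predecessor of Eq.~\eqref{eq:target} is due to Li, Kwok and Lu~\cite{lkl} (see also~\cite{lbkl}). They obtain a bound of the same form for a Nystr\"om method with an inner randomized SVD, by essentially the route later taken in~\cite{easydgl}. We know of no simpler earlier proof. Our Appendix keeps from these works the comparison of $L$ with a sampled sum of rank-one matrices.

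Gittens and Mahoney~\cite{gm} analyze Nystr\"om approximations as projections of $L^{1/2}$, and they point out how weak the earlier additive bounds are. That such approximations lie below $L$ is well known (see, e.g.,~\cite{mm}), and so is the bound $2$ on the normalized Laplacian spectrum~\cite{chung}. Our contribution in Sec.~\ref{sec:dom} is the observation that these two facts already imply Eq.~\eqref{eq:target}.

\subsubsection{Gaussian Power Iteration Methods}
Halko, Martinsson and Tropp~\cite{hmt} give the standard analysis. The split into leading and trailing eigenvalues, the power inequality and the inverse Wishart moment in our Lemma~\ref{lem} all appear there. Working directly with a vector orthogonal to the computed range is the device of Liberty~\cite{liberty}, whose short proof gives a high-probability bound with an unspecified constant and quotes a smallest singular value estimate. Recently, Chenakkod and Derezi\'nski~\cite{cd} analyzed power iteration on a sketched matrix, including a Nystr\"om variant, through regularized spectral approximation. Their guarantees use oblivious sketches and unspecified constant-factor oversampling. What we add is the trace estimate and the choice of threshold, which together let second moments reach a constant below $\zeta$. Table~\ref{tab} compares the proofs.

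\begin{table}[h]
\centering
\caption{Arguments for Eq.~\eqref{eq:target} and their ingredients.}\label{tab}
\begin{tabular}{llll}\toprule
\textbf{Argument} & \textbf{Input} & \textbf{Output treated} & \textbf{Probabilistic ingredients}\\\midrule
Appendix of~\cite{easydgl} & PSD & untruncated & sampling theorem~\cite{kumar}, range finder theorem~\cite{hmt}\\
Theorem~\ref{th:main} & Laplacian & truncated or untruncated & none\\
Theorem~\ref{th:psd} & PSD & untruncated & one variance, the mean of $1/\chi^2_m$\\\bottomrule
\end{tabular}
\end{table}

\section{Dominating: Deterministic Proof of the Error Bound}\label{sec:dom}
The proof consists of two comparisons in the PSD order.

\begin{proposition}\label{pr:below}
If $L$ is PSD and $Y$ has orthonormal columns, then $0\preceq\Nys(Y)\preceq L$.
\end{proposition}
\begin{proof}
By Eq.~\eqref{eq:factor}, $\|VY\|_2\le1$, so $0\preceq(VY)(VY)^\top\preceq I$. Multiply by $X$ on both sides.
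\end{proof}

\begin{proposition}\label{pr:norm}
Every graph Laplacian satisfies $0\preceq L\preceq2L^\ast I$.
\end{proposition}
\begin{proof}
Since $L_{ii}=t_i^2\sum_{j\ne i}K_{ij}$, every $x\in\R^N$ satisfies
\[
0\le\sum_{i<j}K_{ij}(t_ix_i-t_jx_j)^2=x^\top Lx
\le2\sum_{i<j}K_{ij}(t_i^2x_i^2+t_j^2x_j^2)=2\sum_iL_{ii}x_i^2\le 2L^\ast\|x\|^2. \qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Error Bound}]\label{th:main}
For a graph Laplacian $L$, every output of Algorithm~\ref{alg} satisfies $\|L-\widetilde L\|_2\le2L^\ast$. In particular, Eq.~\eqref{eq:target} holds. The same is true of $\widehat L$.
\end{theorem}
\begin{proof}
Propositions~\ref{pr:below} and~\ref{pr:norm} give $0\preceq L-\Nys(Y)\preceq L\preceq2L^\ast I$ for $Y=U_W$ and for $Y=Q$. As $\zeta\ge1$ and $N/\sqrt s\ge1$,
\[
\|L-\Nys(Y)\|_2\le2L^\ast\le\big(1+\zeta^{1/q}\big)\frac N{\sqrt s}L^\ast .
\]
Take expectations and add the nonnegative term $\zeta^{1/q}\|L-L_r\|_2$ on the right.
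\end{proof}

This completes the proof of Theorem~1 of~\cite{easydgl}.

\section{Thresholding: Moment Bound for Positive Semidefinite Input}\label{sec:thr}
A general PSD matrix can have norm as large as $NL^\ast$, so the randomness must now be used.

\begin{theorem}[\textbf{Error Bound for PSD Input}]\label{th:psd}
Let $L$ be any PSD matrix and $\eta=\sqrt{1+s/(p-1)}$. Then $\eta\le\zeta$ and
\[
\E\|L-\widehat L\|_2\le\eta^{1/q}\|L-L_r\|_2+\big(1+\eta^{1/q}\big)\frac N{\sqrt s}L^\ast .
\]
\end{theorem}

The full proof is in the Appendix, and its idea is as follows. A second-moment analysis of power iteration pays for the number of leading eigenvalues times the normalized mass of the trailing ones. If the spectrum is split at index $r$, this product can reach $r(s-r)$, which is too large to recover $\zeta$. However, the bound already allows an additive error of order $\delta=NL^\ast/\sqrt s$, so we may split at a level $\tau\ge\delta/2$ instead. In units of $\tau$, the rescaled block $(N/s)A$ has trace at most $2\sqrt s$. The two factors then have sum at most $2\sqrt s$, and hence product at most $s$.

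\section{Discussion}
\textbf{Meaning of the bound.} On a Laplacian, the right side of Eq.~\eqref{eq:target} is at least $2\sqrt N L^\ast\ge\sqrt N\|L\|_2$. Even the zero matrix meets it, so it does not certify the accuracy of Algorithm~\ref{alg}. This remark does not bear on the experiments in~\cite{easydgl}. On general PSD input the bound can be informative: for the all-ones matrix, $\|L\|_2=N$, while Theorem~\ref{th:psd} gives $(1+\eta^{1/q})N/\sqrt s$.

\textbf{Constants.} The constant $2$ in Theorem~\ref{th:main} is optimal. The Laplacian of a perfect matching on $N>2r$ nodes has $L^\ast=1$ and the eigenvalue $2$ with multiplicity $N/2>r$, so every matrix of rank at most $r$ has error at least $2$. In Theorem~\ref{th:psd}, the values $s=2000$, $r=1000$ and $p=10$ give $\eta\approx15$, against $\zeta\approx285$.

\textbf{Truncation.} For PSD matrices other than Laplacians we do not claim Eq.~\eqref{eq:target} for $\widetilde L$. That case lies outside both the statement and the argument of~\cite{easydgl}. If Step 2 is changed to $Z=Q^\top WQ$, truncation adds at most $\|L-L_r\|_2$ to the bound of Theorem~\ref{th:psd}. Indeed, with $F=CA^{-1/2}Q$ we then have $\widehat L=FF^\top$ and $Z=F^\top F$. Thus $\widetilde L$ is a best rank-$r$ approximation of $\widehat L$, and $\|\widehat L-\widetilde L\|_2=\lambda_{r+1}(\widehat L)\le\lambda_{r+1}(L)$ by Proposition~\ref{pr:below}.

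\section{Conclusion}
The error bound of EasyDGL follows from the chain $0\preceq\widetilde L\preceq L\preceq2L^\ast I$, with no probability and with the truncation included. Its untruncated counterpart for all PSD matrices follows, with a better constant, from two moment calculations joined by a threshold.

\appendices
\section{Proof of Theorem~\ref{th:psd}}
We derive the theorem first and then prove the one lemma that it uses.

\subsection{Preliminaries and Existing Results}
Besides the Jensen and Cauchy--Schwarz inequalities, we use two textbook facts. The first is Weyl's inequality, $\lambda_i(M)\le\lambda_i(L)+\|M-L\|_2$ for symmetric $M$ and $L$. The second is $\E[1/\chi^2_m]=1/(m-2)$ for a chi-square variable with $m\ge3$ degrees of freedom.

\subsection{Proof of Theorem~\ref{th:psd}}
\begin{proof}
Since $e^2(r+p)/p^2\ge e^2/p\ge1/(p-1)$, we have $\zeta^2\ge1+\frac r{p-1}+\frac{s-r}{p-1}=\eta^2$. For the error bound we may assume $L\ne0$. Put
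\[
\kappa=\frac Ns,\qquad \delta=\frac{NL^\ast}{\sqrt s},\qquad B=\kappa A,\qquad M=\kappa XSS^\top X,\qquad \Delta=\|M-L\|_F .
\]
As $A=(XS)^\top(XS)$, the matrices $B$ and $M$ have the same nonzero eigenvalues. Moreover $\ker A=\ker(XS)$, so $XS=VA^{1/2}$ and $M=VBV^\top$.

\smallskip
\textbf{Step 1: Sampling variance.} Let $x_i$ be the $i$th column of $X$. Let $\epsilon_i=\kappa-1$ if column $i$ is sampled and $\epsilon_i=-1$ otherwise. Then $M-L=\sum_i\epsilon_ix_ix_i^\top$ and $x_i^\top x_j=L_{ij}$. We have $\E\epsilon_i^2=\kappa-1$, and $\E\epsilon_i\epsilon_j=\frac{N(s-1)}{s(N-1)}-1\le0$ for $i\ne j$. Therefore
\begin{equation}\label{eq:var}
\E\Delta^2=\sum_{i,j}\E[\epsilon_i\epsilon_j]\,L_{ij}^2\le\kappa N(L^\ast)^2=\delta^2 .
\end{equation}

\textbf{Step 2: Reduction to the sampled block.} Almost surely, $P=VQQ^\top V^\top$ is an orthogonal projector. Indeed, $A^q\Omega$ almost surely has rank $\min(\rank A,\,r+p)$, so one of $\ran(Q)$ and $\ran(A)$ contains the other. Then $QQ^\top$ commutes with $V^\top V$, and $VV^\top V=V$ gives $P^2=P$. By Eq.~\eqref{eq:factor},
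\[
\|L-\widehat L\|_2=\|X(I-P)X\|_2=\|X(I-P)\|_2^2=\max\{y^\top Ly:\ \|y\|\le1,\ Py=0\}.
\]
For such $y$, the vector $z=V^\top y$ satisfies $\|z\|\le1$ and $\|Q^\top z\|^2=y^\top Py=0$, whence $\Omega^\top B^qz=0$. Also $y^\top Ly\le\Delta+y^\top My=\Delta+z^\top Bz$. Thus
\begin{equation}\label{eq:red}
\|L-\widehat L\|_2\le\Delta+\rho,\qquad
\rho=\max\{z^\top Bz:\ \|z\|\le1,\ \Omega^\top B^qz=0\}.
\end{equation}

\textbf{Step 3: Threshold.} Let
\[
\tau=\lambda_{r+1}(L)+\frac{\Delta^2+\delta^2}{2\delta},
\]
which depends only on $S$. By Weyl's inequality, $\tau\ge\lambda_{r+1}(L)+\Delta\ge\lambda_{r+1}(B)$. Since $\tau\ge\delta/2$, we also have $\tr B\le NL^\ast=\delta\sqrt s\le2\tau\sqrt s$. Lemma~\ref{lem} below therefore gives $\E[\rho\mid S]\le\eta^{1/q}\tau$. By Eq.~\eqref{eq:var}, $\E\Delta\le\delta$ and $\E\tau\le\lambda_{r+1}(L)+\delta$. Taking expectations in Eq.~\eqref{eq:red} yields
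\[
\E\|L-\widehat L\|_2\le\delta+\eta^{1/q}\big(\lambda_{r+1}(L)+\delta\big). \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem}}
\begin{lemma}\label{lem}
Fix a PSD matrix $B\in\R^{s\times s}$ and $\tau>0$ with $\lambda_{r+1}(B)\le\tau$ and $\tr B\le2\tau\sqrt s$. If $\Omega\in\R^{s\times(r+p)}$ is standard Gaussian, then $\rho$ in Eq.~\eqref{eq:red} satisfies $\E\rho\le\eta^{1/q}\tau$.
\end{lemma}
\begin{proof}
By scaling and by rotation invariance of $\Omega$, assume $\tau=1$ and $B=\operatorname{diag}(b_1,\dots,b_s)$ with $b_1\ge\dots\ge b_s$. Let $k\le r$ be the number of $b_i$ greater than $1$. If $k=0$, then $\rho\le1$ and we are done. Otherwise let $g_1,\dots,g_s\in\R^{r+p}$ be the columns of $\Omega^\top$. Almost surely, $G=[g_1,\dots,g_k]$ has the left inverse $G^\dagger=(G^\top G)^{-1}G^\top$.

The constraint on $z$ reads $\sum_ib_i^qz_ig_i=0$. Applying $G^\dagger$ gives
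\[
(b_i^qz_i)_{i\le k}=-\sum_{j>k}z_j\,b_j^q\,G^\dagger g_j .
\]
We use Jensen's inequality with the weights $z_i^2$, placing any remaining weight at $0$. We then bound the terms $i\le k$ by Cauchy--Schwarz, and use $b_j\le1$ for $j>k$:
\begin{equation}\label{eq:power}
(z^\top Bz)^{2q}\le\sum_ib_i^{2q}z_i^2\le1+\sum_{j>k}b_j\,\|G^\dagger g_j\|^2 .
\end{equation}
The right side does not depend on $z$, so it bounds $\rho^{2q}$.

For $j>k$, the vector $g_j$ is independent of $G$, so $\E\|G^\dagger g_j\|^2=\E\tr\big[(G^\top G)^{-1}\big]$. By Cramer's rule, the $i$th diagonal entry of $(G^\top G)^{-1}$ is the reciprocal of the squared distance from $g_i$ to the span of the other $k-1$ columns of $G$. This squared distance has law $\chi^2_m$ with $m=r+p-k+1\ge p+1$. Hence $\E\|G^\dagger g_j\|^2\le k/(p-1)$.

Finally, $k+\sum_{j>k}b_j\le\tr B\le2\sqrt s$, so $k\sum_{j>k}b_j\le s$ by the inequality of arithmetic and geometric means. Eq.~\eqref{eq:power} now gives
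\[
(\E\rho)^{2q}\le\E\rho^{2q}\le1+\frac{k}{p-1}\sum_{j>k}b_j\le1+\frac s{p-1}=\eta^2. \qedhere
\]
\end{proof}

\end{document}
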